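# Misleading Bayes Factors under Disjunct Support Spike and Slab Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Under disjunct support spike and slab priors, the Bayes factor in favor of the true model grows exponentially with the sample size. We ask the converse question: if one model beats every other model by a Bayes factor of $K$, how often is it the wrong one? For $N$ simple hypotheses the classical bound is $(N-1)/K$, and with $d$ covariates there are $2^d$ models. We consider independent spike and slab priors whose densities agree at the relevance threshold. We prove that the worst-case large-sample probability of a misleading Bayes factor is $\exp(\Theta(d^{2/5}))/K$, until it saturates near one. The upper bound rests on a new inequality: if an orthant has probability $p$ under a $d$-dimensional normal distribution, then another orthant has probability at least $p(1-p)\exp(-O(d^{2/5}))$. The exponent $2/5$ is optimal. If the two densities disagree at the threshold, the dependence on $d$ becomes exponential. If the leading model is compared with the sum of its competitors, the dependence on $d$ disappears.

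## 1 Introduction

A large Bayes factor is useful for variable selection only if it rarely points to a wrong model. We study this requirement under quasi-sparseness, where many regression coefficients are small without being zero. A variable then counts as relevant if the magnitude of its coefficient exceeds a threshold $\delta$.

For this setting, Andrade and Fukumizu (2019) introduced a spike supported on $[-\delta,\delta]$ and a slab supported on the complement, scaled so that the two densities agree at $\pm\delta$. For a fixed coefficient vector with no entry at $\pm\delta$, they showed that the Bayes factors in favor of the true model grow exponentially. Their simulations report the Bayes factor between the true model and its strongest competitor.

A user does not know the true model, and sees only that some model leads the runner-up by a factor $K$. Consistency does not say how large $K$ must be, since at any sample size there may be coefficients within a few standard errors of $\pm\delta$. We therefore ask for the largest probability, over designs and coefficients, that a wrong model leads by $K$.

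One might expect the answer to involve the $d$ neighbors of a model, or else all $2^d$ models. We show that it lies in between: the effective number of competitors is $\exp(\Theta(d^{2/5}))$. The agreement of spike and slab at the threshold is exactly what makes this number subexponential. The analysis takes $n\to\infty$ for each $d$, and the worst designs are strongly collinear. We also give two bounds with small explicit constants.

We review earlier work in Section 2 and define the error criterion in Section 3. Section 4 contains the main result and a comparison with other disjunct support priors. Section 5 proves the inequality for orthant probabilities. Section 6 discusses the choice of $K$, and Section 7 concludes.

## 2 Related work

Chipman et al. (2001) express practical relevance through the crossing point of two normal densities. Bayes factors for non-overlapping interval hypotheses appear in Morey and Rouder (2011), and Johnson and Rossell (2010) show how separating the hypotheses speeds up the accumulation of evidence.

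The frequency of misleading evidence has been studied in three lines of work, none of which answers our question:

- For $N$ simple hypotheses, some wrong hypothesis beats the true one by a factor $K$ with probability at most $(N-1)/K$ (Kerridge, 1963; see also Royall, 2000). For composite models this holds on average over the prior, and here it gives $(2^d-1)/K$.
- For a one-sided hypothesis about a normal mean, the flat-prior posterior probability is a $p$-value (Casella and Berger, 1987). This settles $d=1$. For general regions the two differ (Efron and Tibshirani, 1998; Kaplan and Zhuo, 2021). For a union of two opposite quadrants, the resulting test can have any size (Miller et al., 2024). These results concern the probability of a prescribed region, whereas we compare the two most probable among exponentially many.
- Bayesian model selection can be overconfident when all models are misspecified (Yang and Zhu, 2018; Huggins and Miller, 2023). In our setting one model is correct.

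The reduction to normal orthant probabilities is the standard large-sample argument behind the second group of papers. Our other tools are classical inequalities for normal and log-concave measures, stated in Appendix B. We are not aware of an earlier bound on the second largest orthant probability that is subexponential in $d$ for all covariance matrices.

## 3 Model and error criterion

Let $y=X_n\beta+\epsilon$ with $\epsilon\sim N(0,\sigma^2\mathrm{Id})$ and $\beta\in\mathbb R^d$. Fix $\delta>0$, and let $S(\beta)=\{j:|\beta_j|>\delta\}$. The prior for $\sigma^2$ is $\text{Inv-}\chi^2(\nu_r,\eta_r^2)$, independently of $\beta$, and

$$p(\beta\mid S)=\prod_{j\notin S}p_0(\beta_j)\prod_{j\in S}p_1(\beta_j).\tag{1}$$

The spike $p_0$ and the slab $p_1$ are even, bounded densities, which are positive and continuous on their supports $\{|b|\le\delta\}$ and $\{|b|\ge\delta\}$. We set $\lambda=p_1(\delta)/p_0(\delta)$ and call the prior *balanced* if $\lambda=1$.

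The spike and the marginal slab of Andrade and Fukumizu are balanced by their Equation (1). Our prior (1) corresponds to drawing their slab variance separately for each coefficient. They use one shared slab variance, which we treat in Theorem 3.

Let $\hat S$ maximize the marginal likelihood $p(y\mid S)$. Its *lead* is

$$B=\frac{p(y\mid\hat S)}{\max_{S\ne\hat S}p(y\mid S)}.$$

A *scenario* consists of a noise level $\sigma>0$, designs with $X_n^TX_n/n\to\Omega$ for a positive definite $\Omega$, and a bounded sequence of true coefficient vectors $\beta_n$. For $K>1$ we define

$$m_d(K)=\sup_{\text{scenarios}}\ \limsup_{n\to\infty}\ \mathbb P\big(\hat S\ne S(\beta_n),\ B\ge K\big).$$

Allowing $\beta_n$ to vary with $n$ makes the criterion uniform over bounded sets of coefficients.

**The Gaussian problem.** Let $O_S=\{x\in\mathbb R^d: x_j>0\iff j\in S\}$. We observe $x\sim N(\mu,\Sigma)$, the true model is $S_0=\{j:\mu_j>0\}$, and

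$$q_S(x)=\mathbb P(\xi\in O_S\mid x),\qquad \xi\mid x\sim N(x,\Sigma).$$

By Lemma 1 in Appendix A, the marginal likelihoods under (1) are asymptotically proportional to $\lambda^{|S|}q_S(x)$. As shown there, every $(\mu,\Sigma)$ arises from a scenario, and it suffices to prove our bounds in this problem.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

## 4 Asymptotic probability of misleading Bayes factors

We first treat balanced priors in Theorem 1, and then two ways of losing the balance in Theorems 2 and 3.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ and a sequence $\eta_d\to0$ such that, for every balanced prior (1), all $d\ge1$ and all $K>1$,*

$$\min\Big\{1-\eta_d,\ \frac{\exp(c_1d^{2/5})}{K}\Big\}\ \le\ m_d(K)\ \le\ \frac{\exp(c_2d^{2/5})}{K}.$$

Thus, for large $d$, the lead needed to guarantee an error probability $\alpha\le1/2$ is $\alpha^{-1}\exp(\Theta(d^{2/5}))$, uniformly in $\alpha$.

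*Proof.*

**Upper bound for $m_d(K)$.** Theorem 4 in Section 5 gives $\Gamma_d=\exp(O(d^{2/5}))$ such that

$$q_S(1-q_S)\le\Gamma_d\max_{S'\ne S}q_{S'}\quad\text{for every }S.$$

A model $S$ that leads by $K$ therefore has $q_S\ge1-\Gamma_d/K$. By Lemma 2 in Appendix B, some wrong model has this property with probability at most $2\Gamma_d/K$.

**Construction for the lower bound.** We arrange that the empty model occupies nearly a half-space, while the opposite half-space is cut into very small pieces. Let $L$ be a large integer, $\kappa=4\sqrt L$ and $z\ge1$. Define the levels

$$\tau_k=z^{-1}e^{-L}(1+1/\kappa)^k,\qquad k=0,1,\dots,$$

stopping at the first level that is at least $L/z$. There are $O(L^{3/2})$ levels, all at most $2L/z$. Assign $100L$ variables to each level, and write $t_j$ for the level of variable $j$. This uses $N=O(L^{5/2})$ variables, and $N$ does not depend on $z$.

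Choose $w_0\in[1/z,2/z]$ different from all levels, and set

$$\mu_j=w_0-t_j,\qquad \Sigma=\mathbf 1\mathbf 1^T+\operatorname{diag}(t_j^2/\kappa^2).$$

Since $\tau_0<w_0$, the empty model is wrong. With independent standard normal variables $W_0,W,Z_j,G_j$, write

$$x_j=\mu_j+W_0+t_jZ_j/\kappa,\qquad \xi_j=x_j+W+t_jG_j/\kappa .$$

Put $b=-(w_0+W_0)$ and $w=W-b$. Then

$$\xi_j>0\iff G_j>\kappa(1-w/t_j)-Z_j.\tag{2}$$

Let $\mathcal G$ be the event that all $Z_j\le\kappa/2$, and that at each level at least half of the variables have $|Z_j|\le1$. It is independent of $b$. By a union bound and Hoeffding's inequality, $\mathbb P(\mathcal G)\to1$ as $L\to\infty$.

**Orthant probabilities.** Condition on $(W_0,Z)$, and assume $\mathcal G$ and $|b|\le2z$. The density of $w$ at a point $s$ is at most $\phi(b)e^{2z|s|}$. We distinguish four ranges of $w$.

1. If $w=-s\le0$, then by (2), $\xi_j>0$ requires $G_j>\kappa/2+\kappa s/t_j$. This has probability at most $e^{-2L-4zs}$. Integrating over $s$ gives, for large $L$,
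$$\mathbb P(w\le0,\ \xi\notin O_\emptyset)\le Ne^{-2L}\phi(b)/(2z)\le e^{-L}\phi(b)/z .$$
2. The range $0<w<\tau_0$ has probability at most $2e^{-L}\phi(b)/z$.
3. If $\tau_0\le w\le L/z$, some level satisfies $|\kappa(1-w/\tau_k)|\le1$. For at least $50L$ variables, the right side of (2) then lies in $[-2,2]$. Given $w$ the signs are independent, so each orthant has conditional probability at most $\Phi(2)^{50L}\le e^{-L}$.
4. The range $w>L/z$ has probability $\bar\Phi(b+L/z)$.

Hence, for every $S\ne\emptyset$,

$$q_S\le\frac{3e^{-L}\phi(b)}z+e^{-L}\bar\Phi(b)+\bar\Phi(b+L/z),\qquad q_\emptyset\ge\Phi(b)-e^{-L}.\tag{3}$$

**Lower bound on $m_d(K)$.** For large $d$, take the largest $L$ with $N\le d$, so that $L$ is at least a constant times $d^{2/5}$. Give the remaining variables coefficient zero.

First let $z=\sqrt{\log L}$. Then $\mathcal G$ and $|b|\le2z$ hold with probability tending to one. By (3), $q_S\le5e^{-L}$ and $q_\emptyset\ge L^{-2-o(1)}$. Thus $m_d(e^L/L^3)\to1$.

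Next let $z\ge3$, and consider the event $\mathcal G\cap\{z\le b\le z+1/z\}$. Its probability is at least

$$\frac{\phi(z+3/z)}{2z}\ge\frac{e^{-4}\phi(z)}{2z}.$$

On this event, (3) gives $q_S\le5e^{-L}\phi(z)/z$ and $q_\emptyset>1/2$. So the empty model leads by more than $e^Lz/(10\phi(z))$. As $z$ ranges over $[3,\infty)$, this quantity takes every value $K\ge70e^L$. For such $K$ we obtain $m_d(K)\ge e^L/(1100K)$.

For $e^L/L^3<K<70e^L$, monotonicity gives $m_d(K)\ge1/77000\ge e^{L/2}/K$ when $L$ is large. The three ranges together give $m_d(K)\ge\min\{1-\eta_d,e^{L/2}/K\}$. For the finitely many small $d$ we set $\eta_d=1$. ∎

The exponent can be read off the construction. It covers about $L$ units of the logarithmic scale, with about $\sqrt L$ levels per unit and $L$ variables per level.

Rescaling the coordinates leaves orthant probabilities unchanged and turns $\Sigma$ into $\mathrm{Id}+uu^T$, so a single near-collinearity among the covariates suffices. Moreover, the empty model has maximal prior probability under the beta-binomial model prior of Andrade and Fukumizu. That prior therefore does not reduce the misleading lead.

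The next theorem shows what the balance condition contributes.

**Theorem 2.** *For any prior (1), let $\Lambda=\max(\lambda,1/\lambda)^d$. Then*

$$\frac{\Lambda}{\Lambda+K}\le m_d(K)\le\frac{\Lambda\exp(c_2d^{2/5})}{K}.$$

*Proof.* If $S$ leads by $K$, then $q_{S'}\le q_S\Lambda/K$ for all $S'\ne S$. The upper bound follows as in Theorem 1.

For the lower bound, suppose $\lambda\ge1$. Take $\beta_{n,j}=\delta-1/n$ for all $j$ and $\Sigma=\mathbf 1\mathbf 1^T+\rho\,\mathrm{Id}$, so that the true model is empty. Let $n\to\infty$ and then $\rho\to0$. The orthant probabilities of the full and the empty model converge to $U$ and $1-U$, with $U$ uniform on $(0,1)$, and all others vanish. The full model leads by more than $K$ when $\Lambda U/(1-U)>K$, which has probability $\Lambda/(\Lambda+K)$. For $\lambda<1$, take $\beta_{n,j}=\delta+1/n$ and exchange the two models. ∎

A shared slab variance preserves the balance of the marginal densities, but not of the joint density.

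**Theorem 3.** *Let $\psi_v$ be the $N(0,v)$ density truncated to $|b|\ge\delta$. Replace the slab factor in (1) by $\int\prod_{j\in S}\psi_v(\beta_j)\,\pi(dv)$, where $\pi$ is a scaled inverse chi-square distribution. Then $m_d(K)=1$ for all $d\ge2$ and $K>1$.*

*Proof.* We have

$$\psi_v(b)=\psi_v(\delta)e^{-(b^2-\delta^2)/(2v)},\qquad \psi_v(\delta)\le\frac{1+\delta/\sqrt v}{2\sqrt v}.$$

Since $1/v$ has all moments under $\pi$, each prior density is bounded, positive and continuous on its support. Thus Lemma 1 applies.

Take $\Omega=\mathrm{Id}$ and $\beta_n=(M,\delta+1/n,0,\dots,0)$ with $M>\delta$. Only the models $\{1\}$ and $\{1,2\}$ survive in the limit. The Bayes factor in favor of the wrong model $\{1\}$ converges to $(1-U)/(r_MU)$, where $U$ is uniform and

$$r_M=\frac{\int\psi_v(M)\psi_v(\delta)\,\pi(dv)}{p_0(\delta)\int\psi_v(M)\,\pi(dv)}.$$

Fix $v_0$. The range $v\le v_0$ contributes $O(e^{-M^2/(2v_0)})$ to the numerator, while the denominator is at least a constant times $e^{-M^2/(4v_0)}$. Hence $\limsup_M r_M\le\sup_{v>v_0}\psi_v(\delta)/p_0(\delta)$. Letting $v_0\to\infty$ shows $r_M\to0$. ∎

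## 5 Comparison of Gaussian orthant probabilities

**Theorem 4.** *There is an absolute constant $C$ with the following property. If an orthant has probability $p$ under a non-degenerate normal distribution on $\mathbb R^d$, then some other orthant has probability at least $p(1-p)\exp(-Cd^{2/5})$.*

By the lower bound of Theorem 1, $d^{2/5}$ cannot be replaced by $o(d^{2/5})$.

The idea is that if all other orthants are small, then a point just outside the given orthant has a sign vector of high entropy, at every scale of distance. We use this twice. First, it forces the orthant to be almost determined by few constraints. Second, each of the other constraints is then uncertain only over a short range of scales.

The bound $(1-p)2^{-d}$ is trivial, so we may assume that $d$ exceeds an absolute constant. We do so throughout. Set

$$L=300\,d^{2/5},\qquad \varepsilon=e^{-L/24}.$$

Then $L=o(d)$, and every fixed positive power of $\varepsilon$ decays faster than every power of $d$.

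After an affine change of variables, the measure is the standard normal measure $\gamma$ and the orthant is $O=\{f_1<0,\dots,f_d<0\}$. The $f_j$ are affine functions with linearly independent gradients. We write $\gamma_A$ for $\gamma$ conditioned on $A$, and $\mathbb E_A$ for its expectation.

In Sections 5.1–5.3 we derive a contradiction from the assumption

$$p\le\Phi(3),\quad\text{and every other orthant has probability at most }pe^{-L}.\tag{4}$$

Section 5.4 treats larger $p$.

### 5.1 Entropy of the sign vector

Under (4), $O$ is the most probable orthant, so $p\ge2^{-d}$. Let $o\in O$ be the mean of $\gamma_O$. Call a set $A$ *large* if $\gamma(A)\ge\varepsilon^8p=e^{-L/3}p$.

Let $A$ be large and $X\sim\gamma_A$. Since $\gamma(A)\ge e^{-d}$, we have $\mathbb Ee^{|X|^2/4}\le2^{d/2}e^d$, and Jensen's inequality gives $\mathbb E|X|^2\le6d$. In particular $|o|^2\le6d$.

Let $T$ be a dilation $x\mapsto x+t(x-o)$ or a translation $x\mapsto x+tv$ with $|v|=1$, where $|t|\le1/d$. By the Cauchy–Schwarz inequality,

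$$\begin{aligned}\mathrm{KL}(TX\,\|\,\gamma)&=\log\frac1{\gamma(A)}-\log\det T+\tfrac12\mathbb E\big(|TX|^2-|X|^2\big)\\&\le\log\frac1{\gamma(A)}+30d|t|.\end{aligned}\tag{5}$$

The left side is at least $\log(1/\gamma(TA))$, so

$$\gamma(TA)\ge(1-30d|t|)\,\gamma(A).\tag{6}$$

Now suppose that $TA$ is disjoint from $O$, and let $H$ be the Shannon entropy of the signs of $f_1(TX),\dots,f_d(TX)$. By the data processing inequality and (4), the left side of (5) is at least $\log(1/p)+L-H$. Therefore

$$H\ge2L/3-30\ge L/2.\tag{7}$$

We will bound $H$ from above using the binary entropy $h$, which satisfies $h(s)\le2\sqrt{\min(s,1-s)}$.

### 5.2 Reduction to few constraints

For affine $f$, let $\|f\|=\mathbb E_O|f|$. Scale each $f_j$ so that $\|f_j\|=1$, which means $f_j(o)=-1$. Define the convex layers

$$R_j=O\cap\{f_j>-\varepsilon^6\},$$

and call $j$ *active* if $\gamma(R_j)\ge\varepsilon^7p$. Below, (F1) and (F2) are the facts in Appendix B, and $C_0$ is the constant in (F2).

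**Step 1: if $i$ is active and $\|f_i-f_j\|>\varepsilon$, then $\mathbb E_{R_i}|f_j|\ge\varepsilon^3$.**

Suppose not, and let $A=O\cap\{|f_i-f_j|\le3\varepsilon^3\}$. This set is convex and contains $o$. By Markov's inequality it contains at least half of the mass of $R_i$. Thus $\gamma(A\cap R_i)\ge\varepsilon^7p/2$, and $A$ is large. By (F2), $\gamma(A)\le3C_0\varepsilon^2p$.

The dilation with $t=-\varepsilon^6$ maps $A$ into $A\setminus R_i$, because $f_i(Tx)=(1-\varepsilon^6)f_i(x)-\varepsilon^6$. So (6) gives

$$\gamma(A\cap R_i)\le30d\varepsilon^6\gamma(A)\le90C_0d\,\varepsilon^8p<\varepsilon^7p/2,$$

a contradiction.

**Step 2: if $i$ is active, then $\|f_i-f_j\|\le\varepsilon$ for at least $cL^2$ indices $j$, where $c>0$ is absolute.**

Let $X\sim\gamma_{R_i}$. For $t\in[\varepsilon^6,\varepsilon^4]$, consider the dilation $T_tx=o+(x-o)/(1-t)$. It satisfies

$$f_j(T_tx)=\frac{f_j(x)+t}{1-t}.$$

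So $T_tR_i$ is disjoint from $O$, and $f_j(T_tX)>0$ exactly when $|f_j(X)|<t$. By (7) and subadditivity of entropy,

$$\frac L2\le\sum_jh\big(\mathbb P(|f_j(X)|<t)\big).$$

By Step 1 and (F2), the indices with $\|f_i-f_j\|>\varepsilon$ contribute at most $2d\sqrt{C_0\varepsilon}\le L/4$ in total. For any index $j$, (F2) and the scale invariance of $dt/t$ give

$$\int_0^\infty h\big(\mathbb P(|f_j(X)|<t)\big)\frac{dt}t\le2\sqrt{C_0}\int_0^\infty\sqrt{\min(t,e^{-t/C_0})}\,\frac{dt}t,$$

which is a finite absolute constant. The interval $[\varepsilon^6,\varepsilon^4]$ has $dt/t$-measure $L/12$. Integrating over it proves the claim.

Now let $J$ be a maximal set of active indices whose functions have pairwise distances greater than $2\varepsilon$. The index sets from Step 2 are disjoint for distinct $i\in J$, so

$$m:=|J|\le\frac d{cL^2}=O(d^{1/5}).\tag{8}$$

Let $Q=\{f_i<0\text{ for all }i\in J\}$, which contains $O$.

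**Step 3: $\gamma(Q)\le(1+\sqrt\varepsilon)p$.**

Suppose not. By continuity there is $r>0$ such that the convex set $Q'=Q\cap\{\max_jf_j<r\}$ has measure $(1+\sqrt\varepsilon)p$.

For a non-constant affine $f$, Markov's inequality on $O\subset Q'$ gives $\gamma_{Q'}(|f|\le2\|f\|)\ge1/4$. The first part of (F2) then gives $\mathbb E_{Q'}|f|\le8C_0\|f\|$, and the second part gives

$$\gamma_{Q'}(|f|\ge d\|f\|)\le C_0e^{-d/(8C_0^2)}.$$

Apply this to $f_j$ for inactive $j$. For active $j\notin J$, apply it to $f_j-f_i$, where $i\in J$ satisfies $\|f_j-f_i\|\le2\varepsilon$. Outside a subset of $Q'$ of $\gamma$-measure at most $\varepsilon p$, we obtain $f_j<s_j$ for all $j$. Here $s_j=2d\varepsilon$ for active $j$, and $s_j=d$ otherwise.

By (F1), $F(s)=\log\gamma(f_j<s_j\text{ for all }j)$ is a finite concave function on $\mathbb R^d$. A supergradient $a$ at $0$ satisfies

$$a_j\le\frac{F(0)-F(-\varepsilon^6e_j)}{\varepsilon^6}=-\varepsilon^{-6}\log\Big(1-\frac{\gamma(R_j)}p\Big).$$

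By (F2), $\gamma(R_j)\le C_0\varepsilon^6p$, so $a_j\le2C_0$ for all $j$. For inactive $j$ we have $a_j\le2\varepsilon$. Hence $F(s)\le\log p+4C_0d^2\varepsilon$, and

$$\gamma(Q')\le\big(\varepsilon+e^{4C_0d^2\varepsilon}\big)p<(1+\sqrt\varepsilon)p,$$

a contradiction.

Since $p\le\Phi(3)$, Step 3 gives $1-\gamma(Q)\ge10^{-3}$. In particular $m\ge1$.

### 5.3 Entropy of the remaining constraints

Use orthonormal coordinates $x=(u,g)$, where $u\in\mathbb R^m$ is the component in the span of the gradients of $f_i$, $i\in J$. Then $Q=Q_0\times\mathbb R^{d-m}$ with $Q_0$ open and convex. After rescaling the functions with $j\notin J$, we can write

$$f_i=\ell_i(u)\quad(i\in J),\qquad f_j=\ell_j(u)+\langle\theta_j,g\rangle,\quad|\theta_j|=1\quad(j\notin J),$$

with affine $\ell_j$. We write $\gamma$ also for the standard normal measure on $\mathbb R^m$.

Define $\kappa$ by $\bar\Phi(\kappa)=\varepsilon^{1/4}$. Then $\kappa^2\sim L/48$, so $\kappa\ge\sqrt L/8$. Let

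$$D=\{u\in Q_0:\ \ell_j(u)\le-\kappa\text{ for all }j\notin J\}.$$

For $u\in Q_0\setminus D$, the point $(u,g)$ lies outside $O$ with probability at least $\varepsilon^{1/4}$ over $g$. Step 3 therefore gives $\gamma(Q_0\setminus D)\le\varepsilon^{1/4}p$.

By Lemma 3 in Appendix B, there is a unit vector $v\in\mathbb R^m$ such that $E=\{u\in D:u+\varepsilon^{1/8}v\notin Q_0\}$ satisfies

$$\gamma(E)\ge\frac{\varepsilon^{1/8}p}{6000\,m}-\varepsilon^{1/4}p\ge\varepsilon p.$$

So $E\times\mathbb R^{d-m}$ is large. Let $U\sim\gamma_E$, let $G$ be an independent standard normal vector, and fix $t\in[\varepsilon^{1/8},\varepsilon^{1/16}]$. By convexity, $U+tv\notin Q_0$. By (7), the sign vector at $(U+tv,G)$ has entropy at least $L/2$.

**Upper bound for the entropy.** Let $Y$ record the position of each $\ell_j(U+tv)$ relative to the integers $-d,\dots,d$. Almost surely, $Y$ is determined by the cell containing $U+tv$ in an arrangement of at most $d(2d+1)$ hyperplanes in $\mathbb R^m$. There are at most $(2d)^{2m}$ cells. By (8), the entropy of $Y$ is $O(d^{1/5}\log d)=o(L)$.

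The signs for $i\in J$ are determined by $Y$. For $j\notin J$, the variable $Y$ determines the sign of $\ell_j(U+tv)$ and the integer

$$k_j=\min\{\lfloor|\ell_j(U+tv)|\rfloor,d\}.$$

Given $Y$, the sign of $f_j$ differs from that of $\ell_j$ with probability at most $\bar\Phi(k_j)\le1/2$. Its conditional entropy is thus at most

$$h(\bar\Phi(k_j))\le2e^{-k_j^2/4}\le15\big(e^{-|\ell_j(U+tv)|}+e^{-d}\big).$$

The chain rule now gives

$$\frac L2\le o(L)+15\sum_{j\notin J}\mathbb E\,e^{-|\ell_j(U+tv)|}.\tag{9}$$

**Integration over scales.** Fix $U$ and $j\notin J$, and write $\ell=\ell_j(U+tv)=-a+bt$, where $a\ge\kappa$.

- Where $bt\le a/2$, we have $e^{-|\ell|}\le e^{-\kappa/2}$. Such terms add at most $15de^{-\kappa/2}=o(1)$ to (9).
- Where $bt>a/2$, we have $dt/t\le(2/\kappa)\,d\ell$. The $dt/t$-integral of $e^{-|\ell|}$ over this range is at most $4/\kappa$.

The interval $[\varepsilon^{1/8},\varepsilon^{1/16}]$ has $dt/t$-measure $L/384$. Integrating (9) over it yields

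$$\frac L4\cdot\frac L{384}\le\frac{60d}\kappa\le\frac{480d}{\sqrt L}.$$

So $L^{5/2}<10^6d$, which contradicts $L=300d^{2/5}$. We have shown that if $p\le\Phi(3)$, some other orthant has probability greater than $pe^{-L}$.

### 5.4 Case $p>\Phi(3)$

Write the normal vector as $\xi$, with unit variances and means $-b_j$, and the orthant as $\{\xi<0\}$. Let $b=\Phi^{-1}(p)>3$, so that $b_j\ge b$ for all $j$. Put $\pi_j(w)=\mathbb P(\xi_{-j}<0\mid\xi_j=w)$.

By inequality (10) in Appendix B, some index $i$ satisfies $\phi(b_i)\pi_i(0)\ge\phi(b)/d$. Hence $\pi_i(0)\ge1/d$ and $\phi(b_i)\ge\phi(b)/d$. The latter implies $b_i\le bd$.

Since $\mathbb P(\xi<0,\ \xi_i\le-1)\ge p-\bar\Phi(2)>1/2$, there is $w\le-1$ with $\pi_i(w)\ge1/2$. The function $\pi_i$ is log-concave by (F1), so $\pi_i\ge1/(2d)$ on $[-1,0]$.

Replace the marginal law of $\xi_i$ by $N(0,b_i^{-2})$, and keep the conditional law of $\xi_{-i}$. This gives a new non-degenerate normal distribution, under which the orthant has probability between $1/(8d)$ and $1/2$. By the case already proved, another orthant has new probability at least $e^{-L}/(8d)$.

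At $\xi_i=w$, the ratio of the new density to the old one is

$$b_i\exp\Big(\frac{(w+b_i)^2-b_i^2w^2}2\Big)\le b_i\,e^{b_i^2/2+9/16}\le\frac{b_i}{\phi(b_i)}\le\frac{d^2b}{\phi(b)}\le\frac{d^2}{1-p}.$$

That orthant therefore has original probability at least $(1-p)e^{-L}/(8d^3)$. This completes the proof of Theorem 4. ∎

## 6 Specification of $K$

Theorem 1 identifies the order of growth, but its constants are too large for choosing $K$ in an application. There are two ways to obtain a usable threshold. One is to compare the leader with all competitors together, using

$$B_{\rm all}=\frac{p(y\mid\hat S)}{\sum_{S\ne\hat S}p(y\mid S)}.$$

These are the posterior odds of $\hat S$ under the uniform model prior. The other is to take into account the variance inflation factors $V_j=\Omega_{jj}(\Omega^{-1})_{jj}$.

**Theorem 5.** *Let the prior (1) be balanced, and let $K>1$.*

*(a) For every $d\ge2$,*

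$$\sup_{\text{scenarios}}\limsup_{n\to\infty}\mathbb P\big(\hat S\ne S(\beta_n),\ B_{\rm all}\ge K\big)=\frac2{1+K}.$$

*(b) In every scenario,*

$$\limsup_{n\to\infty}\mathbb P\big(\hat S\ne S(\beta_n),\ B\ge K\big)\le\frac{8\sqrt{\log(1+K)}}{1+K}\sum_{j=1}^d\sqrt{V_j}.$$

For example, a wrong model reaches $B_{\rm all}\ge39$ with asymptotic probability at most $5\%$, whatever the number of covariates.

*Proof.* (a) The upper bound is Lemma 2 with $a=1/(1+K)$.

For equality, take $\beta_n=(\delta-1/n,\delta-1/n,0,\dots,0)$, and let the correlation of the first two coordinates of $\Sigma$ tend to $-1$. The wrong models $\{1\}$ and $\{2\}$ then have limiting orthant probabilities $U$ and $1-U$, with $U$ uniform. One of them exceeds $K/(1+K)$ with probability $2/(1+K)$. This configuration also produces a factor two in tests of sign agreement (Russek-Cohen and Simon, 1993; Miller et al., 2024).

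(b) Condition on $x$, and standardize $\xi$ so that it has unit variances and the leading orthant is $\{\xi<0\}$. Let $p$ be its probability, and let $r_j\le p/K$ be the probability of the orthant obtained by flipping sign $j$.

The conditional variance of $\xi_j$ given $\xi_{-j}$ is $1/V_j$. Its conditional density at zero is therefore $\sqrt{V_j}\,I(u_j)$, where $u_j=\mathbb P(\xi_j>0\mid\xi_{-j})$ and $I=\phi\circ\Phi^{-1}$. By (10) and the concavity of $I$,

$$\begin{aligned}I(p)&\le\sum_j\sqrt{V_j}\,\mathbb E\big[I(u_j);\,\xi_{-j}<0\big]\\&\le\sum_j\sqrt{V_j}\,(p+r_j)\,I\Big(\frac{r_j}{p+r_j}\Big)\le2p\,I\Big(\frac1{1+K}\Big)\sum_j\sqrt{V_j}.\end{aligned}$$

With (11), this gives

$$1-p\le\frac{2\sqrt{\pi\log(1+K)}}{1+K}\sum_j\sqrt{V_j}.$$

Lemma 2 and $4\sqrt\pi<8$ finish the proof. ∎

Part (b) is sharp up to powers of $\log K$. In the construction of Theorem 1 we have $V_j\le1+\kappa^2/t_j^2$. With $d=N$, $z=\sqrt{\log L}$ and $K=e^L/L^3$, this gives $\sum_j\sqrt{V_j}\le K(\log K)^{O(1)}$, while the error probability tends to one.

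## 7 Conclusions

We determined how large a lead under disjunct support priors must be before it is reliable for all designs and coefficients. For independent spike and slab densities that agree at the threshold, the lead required for error probability $\alpha$ is $\alpha^{-1}\exp(\Theta(d^{2/5}))$. A mismatch at the threshold makes it exponential in $d$. With a shared slab variance, no finite lead suffices over all coefficient sizes.

These results support using a separate slab variance for each coefficient, and reporting the Bayes factor against the sum of all competitors. The constant in front of $d^{2/5}$, and the behavior when $d$ grows together with $n$, are not determined here.

## Appendix A: Gaussian limit

**Lemma 1.** *Suppose $p(b\mid S)=\omega_S(b)\mathbf 1\{S(b)=S\}$ almost everywhere, where each $\omega_S$ is bounded, positive and continuous on $\mathbb R^d$. Consider a scenario with $\beta_n\to\beta_*$. Let $\Delta$ be the diagonal matrix of signs of $\beta_*$, with $+1$ for zero entries, and set*

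$$\mu_{n,j}=\sqrt n(|\beta_{n,j}|-\delta),\qquad\Sigma=\sigma^2\Delta\Omega^{-1}\Delta.$$

*Then there are random vectors $x_n$, whose laws are within $o(1)$ of $N(\mu_n,\Sigma)$ in total variation, and random factors $a_n>0$ not depending on $S$, such that*

$$p(y\mid S)=a_n\{\omega_S(\beta_*)\,q_S(x_n)+o_P(1)\}.$$

*Proof.* Let $\hat\beta$ be the least squares estimate and RSS its residual sum of squares. Integrating out the noise variance leaves the kernel $(\nu_r\eta_r^2+|y-X_nb|^2)^{-(n+\nu_r)/2}$. As a function of $b$, it is proportional to the density of $\tilde\beta=\hat\beta+\zeta_n/\sqrt n$. Here, given $y$, the vector $\zeta_n$ is multivariate $t$ with $n+\nu_r-d$ degrees of freedom and scale matrix

$$\frac{\nu_r\eta_r^2+\mathrm{RSS}}{n+\nu_r-d}\,(X_n^TX_n/n)^{-1}\ \xrightarrow{P}\ \sigma^2\Omega^{-1}.$$

Thus $p(y\mid S)=a_n\mathbb E[\omega_S(\tilde\beta)\mathbf 1\{S(\tilde\beta)=S\}\mid y]$. Since $\tilde\beta\to\beta_*$ in probability, replacing $\omega_S(\tilde\beta)$ by $\omega_S(\beta_*)$ changes the expectation by $o_P(1)$.

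Let $x_n=\mu_n+\sqrt n\,\Delta(\hat\beta-\beta_n)$. It is normal with mean $\mu_n$ and covariance tending to $\Sigma$. If $\beta_{*,j}\ne0$, then with probability tending to one,

$$\sqrt n(|\tilde\beta_j|-\delta)=(x_n+\Delta\zeta_n)_j.$$

If $\beta_{*,j}=0$, both sides are negative with probability tending to one. Finally, by Scheffé's lemma, the conditional law of $\Delta\zeta_n$ converges in total variation to $N(0,\Sigma)$, in probability. ∎

For the prior (1), take $\omega_S(b)=\lambda^{|S|}\prod_j\bar p(b_j)$, where $\bar p$ equals $p_0$ on $[-\delta,\delta]$ and $p_1/\lambda$ elsewhere. For Theorem 3, define $\omega_S$ by evaluating the prior density at $\max(|b_j|,\delta)$ for $j\in S$ and $\min(|b_j|,\delta)$ for $j\notin S$.

Since $\max_Sq_S\ge2^{-d}$, the quantities $1/B$ and $1/B_{\rm all}$ differ from their Gaussian counterparts by $o_P(1)$. For the same reason, the probability that either lead is at least a fixed $K>1$ while the two leaders differ tends to zero.

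Every bounded sequence $\beta_n$ has convergent subsequences. Hence any upper bound for the Gaussian problem that is uniform in $\mu$ and continuous in $K$ carries over to scenarios.

Conversely, a given $(\mu,\Sigma)$ arises from $\sigma=1$, $\Omega=\Sigma^{-1}$ and $\beta_{n,j}=\delta+\mu_j/\sqrt n$. Additional variables with coefficient zero have $\mu_{n,j}\to-\infty$ and do not affect the limit. So lower bounds on the probability of a lead strictly greater than $K$ also carry over.

## Appendix B: Normal and log-concave measures

We use three published facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, for convex $A$, every non-constant affine function has a log-concave density under $\gamma_A$.

**(F2)** There is an absolute constant $C_0\ge1$ such that every real random variable $U$ with a log-concave density and $\mathbb E|U|=1$ satisfies, for all $t>0$,

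$$\mathbb P(|U|\le t)\le C_0t,\qquad\mathbb P(|U|\ge t)\le C_0e^{-t/C_0}.$$

The first bound is the degree-one case of Carbery and Wright (2001). The second follows from Borell's lemma (Borell, 1974).

**(F3)** If $\gamma(A)=\Phi(s)$, then the open $z$-neighborhood of $A$ has measure at least $\Phi(s+z)$ (Sudakov and Tsirelson, 1974; Borell, 1975).

Let $I=\phi\circ\Phi^{-1}$. Let $\xi$ be non-degenerate normal with unit variances and means $-b_j$, and let $p=\mathbb P(\xi<0)$. Then (F3) gives $\mathbb P(\max_j\xi_j<z)\ge\Phi(\Phi^{-1}(p)+z)$. Differentiating at $z=0$ yields

$$I(p)\le\sum_j\phi(b_j)\,\mathbb P(\xi_{-j}<0\mid\xi_j=0).\tag{10}$$

The function $I$ is concave and symmetric about $1/2$, and

$$\sqrt{2/\pi}\;u(1-u)\le I(u)\le u\sqrt{2\log(1/u)}.\tag{11}$$

The lower bound follows from concavity. For the upper bound, $s=I(u)/u$ is the mean of a standard normal variable conditioned on its upper tail of probability $u$. Jensen's inequality then gives $e^{s^2}\le e^{s^2/2}/u$.

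**Lemma 2.** *In the Gaussian problem, for every $a>0$,*

$$\mathbb P\big(q_S(x)\ge1-a\text{ for some }S\ne S_0\big)\le2a.$$

*Proof.* Assume $a<1/2$, and define $z>0$ by $\bar\Phi(z)=a$. Let $D_S=\{x:q_S(x)\ge1-a\}$. On $D_S$, the ratio $x_j/\sqrt{\Sigma_{jj}}$ is at least $z$ for $j\in S$ and at most $-z$ for $j\notin S$. So the open $z$-neighborhood of $D_S$, in the Mahalanobis metric, lies in $O_S$.

If $S\ne S_0$, a coordinate where the two models differ shows that $\mathbb P(x\in D_S)=\bar\Phi(z+u)$ for some $u\ge0$. By (F3), $\mathbb P(x\in O_S)\ge\bar\Phi(u)$. Log-concavity of $\bar\Phi$ gives $\bar\Phi(z+u)\le2\bar\Phi(z)\bar\Phi(u)$. Hence $\mathbb P(x\in D_S)\le2a\,\mathbb P(x\in O_S)$. Summing over the disjoint orthants proves the lemma. ∎

**Lemma 3.** *Let $Q_0\subset\mathbb R^m$ be open and convex with $\gamma(Q_0)=q$, and let $0<t\le1$. Then there is a unit vector $v$ with*

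$$\gamma\{u\in Q_0:u+tv\notin Q_0\}\ge\frac{t\,q(1-q)}{6m}.$$

*Proof.* First consider an interval $(a,b)$ of standard normal mass $r$. We claim that a shift by $t$ moves mass at least $tr\bar\Phi(b)/3$ out of it. This is clear if $b=\infty$ or $b-t\le a$. Otherwise, log-concavity of $\Phi$ and (11) give

$$\Phi(b)-\Phi(b-t)\ge\Phi(b)\big(1-e^{-t\phi(b)/\Phi(b)}\big)\ge\tfrac t3\,\Phi(b)\bar\Phi(b).$$

By symmetry, the masses removed by the shifts $t$ and $-t$ sum to at least $tr(1-r)/3$.

Now let $r_k$ be the mass of the section of $Q_0$ in direction $e_k$, as a function of the other coordinates. The inequality of Efron and Stein (1981), applied to the indicator of $Q_0$, gives $q(1-q)\le\sum_k\mathbb E[r_k(1-r_k)]$. So one of the $2m$ directions $\pm e_k$ satisfies the claim. ∎

## References

Andrade, D. and Fukumizu, K. (2019). Disjunct support spike and slab priors for variable selection in regression under quasi-sparseness. arXiv:1908.09112.

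Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* 12.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8.

Casella, G. and Berger, R. L. (1987). Reconciling Bayesian and frequentist evidence in the one-sided testing problem. *Journal of the American Statistical Association* 82.

Chipman, H., George, E. I. and McCulloch, R. E. (2001). The practical implementation of Bayesian model selection. *IMS Lecture Notes–Monograph Series* 38.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9.

Efron, B. and Tibshirani, R. (1998). The problem of regions. *Annals of Statistics* 26.

Huggins, J. H. and Miller, J. W. (2023). Reproducible model selection using bagged posteriors. *Bayesian Analysis* 18.

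Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *Journal of the Royal Statistical Society B* 72.

Kaplan, D. M. and Zhuo, L. (2021). Frequentist properties of Bayesian inequality tests. *Journal of Econometrics* 221.

Kerridge, D. (1963). Bounds for the frequency of misleading Bayes inferences. *Annals of Mathematical Statistics* 34.

Miller, D. L., Molinari, F. and Stoye, J. (2024). Testing sign congruence between two parameters. arXiv:2405.11759.

Morey, R. D. and Rouder, J. N. (2011). Bayes factor approaches for testing interval null hypotheses. *Psychological Methods* 16.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

Royall, R. (2000). On the probability of observing misleading statistical evidence. *Journal of the American Statistical Association* 95.

Russek-Cohen, E. and Simon, R. M. (1993). Qualitative interactions in multifactor studies. *Biometrics* 49.

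Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures. *Zapiski Nauchnykh Seminarov LOMI* 41.

Yang, Z. and Zhu, T. (2018). Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. *Proceedings of the National Academy of Sciences* 115.
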